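# The Lyapunov spectrum of a class of products of anisotropic random matrices close to the identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comtet, Luck, Texier and Tourigny found that, in the continuum limit, the Lyapunov exponent of a random product in $\mathrm{SL}(2,\mathbb R)$ is essentially the logarithmic derivative of a special function. We ask why a derivative appears, and find a mechanism that survives in every dimension. For each of the ten families of classical noncompact groups, we construct a special class of anisotropic covariances, parametrised by two diagonal matrices $A$ and $B$. For suitable drifts, every partial sum of Lyapunov exponents is then the logarithmic derivative, in the direction $B$, of an explicit function of $A$. For a second class, on $\mathrm{Sp}(2n,\mathbb R)$ and with three drift parameters, the complex characteristic exponent is given by Gauss's hypergeometric function of a matrix cross ratio. For $n=1$ this class contains the generic $2\times2$ product. As applications, we obtain the zero-energy spectrum of the anisotropic Dirac model of Grabsch and Texier for any number of channels, and the leading weak-disorder term of the open-channel exponents of the Anderson model on a tube of any odd circumference, at generic flux and energy.

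**Keywords:** Random matrices · Lyapunov spectrum · Classical groups · Hypergeometric functions of matrix argument · Anderson localisation

## 1 Introduction

The Lyapunov exponents $\gamma_1\ge\dots\ge\gamma_N$ of a product of random $N\times N$ matrices are the growth rates of its singular values. For the transfer matrices of a disordered wire, they give the inverse decay lengths of the channels [1]. They are seldom known in closed form.

For $\mathrm{SL}(2,\mathbb R)$, Comtet, Luck, Texier and Tourigny [2] solved the regime where the factors are close to the identity, with arbitrary means and covariances (see [3] for earlier formulae in dimension two). Their answer always contains the logarithmic derivative of a special function. For centred independent disorder this function is an elliptic integral. In general it is Gauss's function of the cross ratio of the four complex zeros of the diffusion coefficient. The derivative only emerges at the last step of the calculation, from a contiguity relation. This suggests a question: *why is the exponent a logarithmic derivative, in which direction is the derivative taken, and do larger matrices share the property?*

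For larger matrices, exact spectra have mostly relied on isotropy. This is so for Newman's formulae [4] and for their analogues in the ten symmetry classes [5]. Forrester's Gaussian products [6] are invariant under rotations on one side. Recently, the multichannel Schrödinger equation with isotropic white noise was solved. The sum of its exponents was found by Fyodorov and Le Doussal [7] and Fyodorov [8], and the individual exponents in the unitary class, again as logarithmic derivatives, by Grabsch [9], who leaves anisotropic channels open. The closest anisotropic result that we know is due to Grabsch and Texier [10]. They obtained the stationary Riccati law of a Dirac equation with anisotropic random mass, but the individual zero-energy exponents only for two channels.

We show that the derivative comes from a linear identity satisfied by the covariance. Identities of this kind have anisotropic solutions in every dimension.

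### 1.1 Contents of the paper

The rest of this introduction states the main formulae and works out an example. Sec. 2 collects the basic tools. Secs. 3 and 4 compute the whole spectrum, first for the groups that preserve a form and then for the general linear groups. Sec. 5 treats a non-vanishing rotation number. Sec. 6 applies the results to the Anderson model, and Sec. 7 is a summary.

### 1.2 The continuum regime and the classical groups

Let $\mathbb F=\mathbb R,\mathbb C$ or $\mathbb H$, with $\beta=1,2$ or $4$, and put $\langle Y,Y'\rangle=\operatorname{Re}\operatorname{tr}Y^*Y'$. Over each field, an $N\times N$ matrix has $N$ singular values, and the determinant of a positive matrix is the product of its $N$ eigenvalues.

The group $G$ is either $\mathrm{GL}(N,\mathbb F)$ or one of the groups $\{g:g^\sharp Jg=J\}$ of Table 1, where $\sharp$ is the adjoint $*$ or the transpose $T$. Let $\pi$ be the orthogonal projection onto the Lie algebra $\mathfrak g$. For the groups of the table,
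$$\pi(Y)=\tfrac12(Y-Y^\dagger),\qquad Y^\dagger:=J^{-1}Y^\sharp J .$$

| $G$ | $\mathbb F$ | $J$ | $\sharp$ | $k_*$ | $\kappa_k$ |
|---|---|---|---|---|---|
| $\mathrm O(p,q)$ | $\mathbb R$ | $\operatorname{diag}(I_p,-I_q)$ | $*$ | $\min(p,q)$ | $(N-k-1)/2$ |
| $\mathrm U(p,q)$ | $\mathbb C$ | $\operatorname{diag}(I_p,-I_q)$ | $*$ | $\min(p,q)$ | $N-k$ |
| $\mathrm{Sp}(p,q)$ | $\mathbb H$ | $\operatorname{diag}(I_p,-I_q)$ | $*$ | $\min(p,q)$ | $2N-2k+1$ |
| $\mathrm{Sp}(N,\mathbb R)$ | $\mathbb R$ | $\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$ | $T$ | $N/2$ | $(N-k+1)/2$ |
| $\mathrm{Sp}(N,\mathbb C)$ | $\mathbb C$ | $\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$ | $T$ | $N/2$ | $N-k+1$ |
| $\mathrm O(N,\mathbb C)$ | $\mathbb C$ | $I$ | $T$ | $\lfloor N/2\rfloor$ | $N-k-1$ |
| $\mathrm O^*(2N)$ | $\mathbb H$ | $\mathrm iI$ | $*$ | $\lfloor N/2\rfloor$ | $2N-2k-1$ |

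*Table 1. The groups that preserve a form. For $\mathrm{GL}(N,\mathbb F)$ we set $k_*=N$ and $\kappa_k=\beta N/2$.*

A *frame* is an $N\times k$ matrix $X$ of rank $k$. For the groups of the table we also require $X^\sharp JX=0$. Frames exist for $k\le k_*$, and the planes they span form a compact manifold $\mathcal X_k$. The unitary elements of $G$ act transitively on $\mathcal X_k$, with invariant probability measure $m$. In integrals against $m$, the frame is taken orthonormal.

In the continuum regime, the product solves the Stratonovich equation
$$\mathrm d\Pi_t=\Big(Y_0\,\mathrm dt+\sum_{r\ge1}Y_r\circ\mathrm dw_r\Big)\Pi_t,\qquad \Pi_0=I,\tag{1.1}$$
where $Y_r\in\mathfrak g$ and the $w_r$ are independent Brownian motions. Its law depends only on the drift $Y_0$ and the covariance $\mathbf D=\sum_{r\ge1}\langle Y_r,\cdot\rangle Y_r$. For the groups of the table, the spectrum consists of $\pm\gamma_1,\dots,\pm\gamma_{k_*}$ and zeros.

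### 1.3 The Lyapunov spectrum

Let $A=\operatorname{diag}(a_i)>0$ and $B=\operatorname{diag}(b_i)$ be real matrices, commuting with $J$ when there is one. Our hypothesis is that the Hermitian and anti-Hermitian parts of the noise are uncorrelated, and that
$$\mathbf D\,\pi(A\xi)=\pi(\xi B)\qquad\text{for every Hermitian }\xi.\tag{1.2}$$
Write $\mathfrak z$ for the anti-Hermitian elements of $\mathfrak g$ that commute with $A$.

To obtain solutions, take any $A$ and put $b_i=f(a_i)$, where $f\ge0$ is any non-increasing function. Let $\mathbf D$ multiply the entry $(i,j)$ by
$$\frac{b_i+b_j}{a_i+a_j}\ \text{ (Hermitian part)},\qquad \frac{b_j-b_i}{a_i-a_j}\ \text{ (anti-Hermitian part, }a_i\ne a_j),\tag{1.3}$$
and add an arbitrary independent noise in $\mathfrak z$. The multipliers (1.3) are non-negative, and they commute with $\pi$ because they are symmetric functions of $a_i,a_j$. They send $A\xi\pm\xi A$ to $\xi B\pm B\xi$, and $A\xi$ is orthogonal to $\mathfrak z$. Hence (1.2) holds. The second quotient is, up to sign, the one in Manakov's integrable top [11].

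**Theorem 1.** *Assume the hypothesis (1.2). Let $Y_0\in\mathfrak z$ for the groups of Table 1, and $Y_0\in\mu A^{-1}B+\mathfrak z$ with $\mu\in\mathbb R$ for $\mathrm{GL}(N,\mathbb F)$. Then, for $1\le k\le k_*$,*
$$\boxed{\ \gamma_1+\dots+\gamma_k=-\tfrac12\,\partial_B\ln Z_k(A),\qquad \partial_B:=\sum_ib_i\frac{\partial}{\partial a_i},\ }\tag{1.4}$$
*where, in these two cases respectively,*
$$Z_k(A)=\int_{\mathcal X_k}\frac{\mathrm dm}{\det(X^*AX)^{\kappa_k}},\qquad Z_k(A)=\int_{\mathcal X_k}\frac{\mathrm dm}{\det(X^*A^2X)^{\mu+\beta(N-k)/2}} .$$

For the general linear groups we can also locate each exponent.

**Theorem 2.** *Under the assumptions of Theorem 1 with $G=\mathrm{GL}(N,\mathbb F)$, let $\rho_k=\beta(N+1-2k)/2$, and let $c_-$ and $c_+$ be the least and the greatest of the ratios $b_i/a_i$. Then $\gamma_k$ lies in the closed interval with endpoints $c_\pm(\mu+\rho_k)$.*

### 1.4 The complex characteristic exponent and the matrix cross ratio

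The second class lives on $\mathrm{Sp}(2n,\mathbb R)$. With $L_\pm=\binom{\pm\mathrm iI}{I}$, define
$$\Omega=\lim_{t\to\infty}\frac1t\,\mathbb E\ln\det(L_+^*\Pi_tL_+),$$
the logarithm being continuous in $t$. The Cartan decomposition shows that $\operatorname{Re}\Omega=\gamma_1+\dots+\gamma_n$. The imaginary part is the rotation number, written $\pi j$ in [2].

Let $\alpha$ and $b$ be real diagonal $n\times n$ matrices, the $\alpha_j$ being positive and distinct. Here and in Sec. 5, we put $H=\operatorname{diag}(\alpha,-\alpha)=\operatorname{diag}(h_i)$ and $B=\operatorname{diag}(b,-b)=\operatorname{diag}(b_i)$. For a constant $c$, let $\mathbf D$ multiply the entry $(i,j)$ of the symmetric and antisymmetric parts by, respectively,
$$c-(b_i-b_j)\tanh\frac{h_i-h_j}2\qquad\text{and}\qquad(b_i-b_j)\coth\frac{h_i-h_j}2-c\quad(i\neq j).\tag{1.5}$$
These numbers are all positive on a non-empty open set of parameters: take $c=1$ and $b=\alpha$ small. The drift is $Y_0=\mu_1B+\mu_2B_2+\mu_3B_3$, where
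$$B_2=\begin{pmatrix}0&b/\cosh\alpha\\ b/\cosh\alpha&0\end{pmatrix},\qquad B_3=\begin{pmatrix}0&b/\sinh\alpha\\ -b/\sinh\alpha&0\end{pmatrix}.$$

**Theorem 3.** *Suppose that the numbers (1.5) are positive and that $\mu_1,\mu_2,\mu_3$ are real. Put $d=(n+1)/2$, $x=\tanh^2\alpha$ and*
$$\mathcal Z=(\det x)^{-\mathrm i\mu_3/2}\det(I-x)^{(d+\mu_1)/2}\ {}_2F_1\Big(\tfrac{d+\mu_1+\mathrm i\mu_2-\mathrm i\mu_3}2,\tfrac{d+\mu_1-\mathrm i\mu_2-\mathrm i\mu_3}2;\,d-\mathrm i\mu_3;\,x\Big).$$
*Then $\mathcal Z\ne0$ and*
$$\boxed{\ \Omega=\frac{c\,n(n+1)}4+\sum_{j=1}^nb_j\frac{\partial\ln\mathcal Z}{\partial\alpha_j}.\ }\tag{1.6}$$

Here ${}_2F_1$ is the Gauss function of a real symmetric matrix argument [12, Ch. 7], and $x$ is Siegel's matrix cross ratio [13] of the four points $\pm\mathrm ie^{\pm\alpha}$. For $n=1$, the theorem covers the general case of [2] (Sec. 5.3).

### 1.5 Outline of the method

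Measure the volume of a frame in the norm defined by $A$. Condition (1.2) implies that *the fluctuations of this volume are uncorrelated with the motion of the plane*. A suitable power of the volume is then an invariant density without current, and the mean growth rate is proportional to the mean rate of the fluctuations. By (1.2) again, the latter rate is the derivative of the logarithm of the volume along $B$. The construction is a relative of the Gibbs measures for noise and dissipation on coadjoint orbits [14].

As an example, take $G=\mathrm O(2,1)$ without drift. Let the rotation and the two boosts be independent, with positive variances $c_{12}$ and $c_{13}\le c_{23}$. Condition (1.2) holds when
$$a_1+a_3=c_{12}+c_{23},\quad a_2+a_3=c_{12}+c_{13},\quad b_i+b_3=c_{i3}(a_i+a_3)\ \ (i=1,2).$$
The isotropic lines are spanned by $(\cos\phi,\sin\phi,1)$, and $\kappa_1=1/2$. So $Z_1\propto(a_1+a_3)^{-1/2}\,\mathbf K$, where the elliptic integral has squared modulus $(a_1-a_2)/(a_1+a_3)$. Formula (1.4) gives
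$$\gamma_1=\tfrac14\big[(c_{12}+c_{23})\,\mathbf E/\mathbf K-c_{12}\big].$$
The adjoint representation doubles the exponent. It maps Regime I of [2, Sec. 6] to $c_{12}=4(\Delta+D_{\alpha\alpha})$, $c_{13}=4(\Delta-D_{\alpha\alpha})$, $c_{23}=8D_{ww}$, in the notation used there. We have recovered the elliptic formula of [2].

## 2 Basic tools

### 2.1 The growth of planes

For a positive matrix $A$, put $\varphi_A(X)=\frac12\ln\det X^*AX$. The difference $\varphi_A-\varphi_I$ depends only on the plane, so it is bounded. We use the following standard fact.

**Lemma.** *Let $\Pi_t$ be the product of a stationary ergodic sequence in the identity component of $G$, with $\ln\|\Pi_1^{\pm1}\|$ integrable. On each connected component of $\mathcal X_k$, the ratio $\mathbb E\varphi_A(\Pi_tX)/t$ tends to a constant for almost every plane. The largest of these constants is $\gamma_1+\dots+\gamma_k$.*

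*Proof.* The number $e^{\beta\varphi_I(X)}$ is the norm of the real Plücker vector of $X$ in $\Lambda^{\beta k}\mathbb R^{\beta N}$. The Plücker vectors of one component span an invariant subspace $V$. By Oseledets' theorem [15], almost surely every vector of $V$ outside a proper subspace grows at the top rate of $V$. A proper subspace meets the component in a proper analytic subset, which is null. The ratios are uniformly integrable, so Fubini's theorem gives the first claim. The second holds because the $k$ leading singular vectors of an element of $G$ can be chosen to form a frame. ∎

When $\mathcal X_k$ is disconnected, its components are exchanged by diagonal sign matrices, which fix $A$ and $B$. The averages below are therefore the same on every component, and we do not distinguish between components again.

### 2.2 The current

Let $\mathscr D_Y$ be the vector field $X\mapsto YX$, and write $\mathscr D_r=\mathscr D_{Y_r}$. The process $\Pi_tX$ has generator $\mathscr G=\mathscr D_0+\frac12\sum_{r\ge1}\mathscr D_r^2$.

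Let $\psi$ be either a function of the plane or one of the $\varphi_A$. In both cases, $\mathscr D_Y\psi$ is a function of the plane. For any measure $\nu$ on $\mathcal X_k$ with a smooth positive density, Leibniz's rule gives
$$\mathscr G\psi=\tfrac12\operatorname{div}_\nu\Big(\sum_r(\mathscr D_r\psi)\,\mathscr D_r\Big)+\mathscr J\psi,\qquad \mathscr J:=\mathscr D_0-\tfrac12\sum_r(\operatorname{div}_\nu\mathscr D_r)\,\mathscr D_r .\tag{2.1}$$

Call a field *vertical* if its value at $X$ is $Xh$ for some $k\times k$ matrix $h$. Such a field kills functions of the plane, and sends $\varphi_A$ to $\operatorname{Re}\operatorname{tr}h$. If the current $\mathscr J$ is vertical, (2.1) shows that $\nu$ is invariant. If $\nu$ is also normalised, the Lemma gives
$$\gamma_1+\dots+\gamma_k=\int\mathscr G\varphi_A\,\mathrm d\nu=\int\mathscr J\varphi_A\,\mathrm d\nu .\tag{2.2}$$

### 2.3 The Jacobian

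We claim that
$$\operatorname{div}_m\mathscr D_Y=\beta k\operatorname{Re}\operatorname{tr}Y-2\kappa_k\,\mathscr D_Y\varphi_I .\tag{2.3}$$
Give the frames the measure $\delta(X^\sharp JX)\,\mathrm dX$, or $\mathrm dX$ for the general linear groups. The divergence of $\mathscr D_Y$ for this measure is $\beta k\operatorname{Re}\operatorname{tr}Y$, which vanishes for the groups of Table 1.

The constraint is a submersion onto the $k\times k$ matrices with the same $\sharp$-symmetry as $J$. Let $d_k$ be their real dimension, with $d_k=0$ when there is no constraint. The substitution $X\mapsto Xh$ multiplies the measure by $\det(h^*h)^{\beta N/2-d_k/k}$, and this exponent is the tabulated $\kappa_k$. So the measure is $e^{2\kappa_k\varphi_I}$ times the product of $m$ with Haar measure along the fibres. Left multiplication preserves that Haar measure, and (2.3) follows.

For $g\in\mathrm{GL}(N,\mathbb F)$, the integrated form of (2.3) is
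$$\int F(gX)\,\mathrm dm=\det(g^*g)^{-\beta k/2}\int F(X)\,\mathrm dm\quad\text{if}\quad F(Xh)=\det(h^*h)^{-\beta N/2}F(X).\tag{2.4}$$

## 3 Groups that preserve a form

### 3.1 Calculation of the invariant measure and of the exponents

We prove Theorem 1 for the groups of Table 1. Put
$$\xi=X(X^*AX)^{-1}X^*,\qquad\theta=\operatorname{Re}\operatorname{tr}\xi B=\partial_B\ln\det X^*AX.$$
Then $\mathscr D_Y\varphi_A=\langle A\xi,Y\rangle$, and (1.2) gives
$$\sum_r(\mathscr D_r\varphi_A)\,Y_r=\mathbf D\pi(A\xi)=\tfrac12(\xi B-B\xi^\dagger).$$
The constraint $X^\sharp JX=0$ implies $\xi^\dagger X=0$. Therefore
$$\sum_r(\mathscr D_r\varphi_A)\,Y_rX=\tfrac12\,X\,(X^*AX)^{-1}X^*BX,\tag{3.1}$$
which is vertical.

Take
$$\mathrm d\nu=Z_k^{-1}\det(X^*AX)^{-\kappa_k}\,\mathrm dm.$$
By (2.3), $\operatorname{div}_\nu\mathscr D_Y=-2\kappa_k\mathscr D_Y\varphi_A$. If $Y_0=0$, the current is thus $\kappa_k$ times the field (3.1). So $\nu$ is invariant, and (2.2) becomes
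$$\gamma_1+\dots+\gamma_k=\frac{\kappa_k}2\int\theta\,\mathrm d\nu=-\tfrac12\,\partial_B\ln Z_k .$$
A drift in $\mathfrak z$ preserves both $\nu$ and $\varphi_A$, so it does not change the result. ∎

### 3.2 The smallest exponent in the Wigner–Dyson classes

Let $G$ be $\mathrm{Sp}(2n,\mathbb R)$, $\mathrm U(n,n)$ or $\mathrm O^*(4n)$. Under the assumptions of Theorem 1, the inverse localisation length is
$$\boxed{\ \gamma_n=\frac{\operatorname{tr}B}{2\operatorname{tr}A}.\ }\tag{3.2}$$

Indeed, in these three cases $\kappa_{n-1}=\beta n/2+1=\kappa_n+\beta/2$. A uniform element of $\mathcal X_{n-1}$ is a uniform hyperplane, with unit normal $e$, inside a uniform $P\in\mathcal X_n$. If $M$ is the compression of $A$ to $P$, then $\det X^*AX=(e^*M^{-1}e)\det M$.

By (2.4), the mean of $(e^*M^{-1}e)^{-\beta n/2}$ is $(\det M)^{\beta/2}$. Replace $M^{-1}$ by $M^{-1}+\epsilon I$ and differentiate at $\epsilon=0$. The mean of $(e^*M^{-1}e)^{-\beta n/2-1}$ is then $(\det M)^{\beta/2}\operatorname{tr}M/n$.

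Finally, $P^\perp=JP$ and $J$ commutes with $A$, so $\operatorname{tr}M=\frac12\operatorname{tr}A$. Hence $Z_{n-1}=Z_n\operatorname{tr}A/2n$, which gives (3.2).

### 3.3 The unitary class

Let $G=\mathrm U(n,n)$ and $A=\operatorname{diag}(u_1,\dots,u_n,v_1,\dots,v_n)$. Define
$$\sum_{j\ge0}c_jt^j=\prod_{i=1}^n\frac{1+v_it}{1-u_it},\qquad\Delta_l=\det[c_{l+j-i}]_{i,j=1}^l,\qquad\Delta_0=1.$$
We show that $Z_k\propto\Delta_{n-k}/\prod_{i,j}(u_i+v_j)$. Under the assumptions of Theorem 1, the spectrum is therefore rational:
$$\boxed{\ \gamma_{n-l+1}+\dots+\gamma_n=\tfrac12\,\partial_B\ln\Delta_l .\ }\tag{3.3}$$

Integration along the fibres, as in Sec. 2.3, gives $Z_k\propto\int\delta(X^*JX)\,e^{-\operatorname{tr}X^*AX}\mathrm dX$. The fibre integral converges because $\kappa_k>k-1$. Split $X$ into its upper and lower halves $X_\pm$. The integral is the scalar product of the unnormalised Wishart densities of $X_+^*X_+$ and $X_-^*X_-$. Their Fourier transforms are proportional to $\prod_i\det(u_i-\mathrm i\Lambda)^{-1}$ and $\prod_i\det(v_i-\mathrm i\Lambda)^{-1}$, which are square integrable since $k\le n$.

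Put $P(z)=\prod(z-u_i)$ and $Q(z)=\prod(z+v_i)$. Plancherel's formula and the residue theorem give, for distinct $u_i$,
$$Z_k\propto\int_{(\mathrm i\mathbb R)^k}\prod_{i<j}(z_i-z_j)^2\prod_i\frac{\mathrm dz_i}{P(z_i)Q(z_i)}\ \propto\sum_{|S|=k}\ \prod_{i\in S}\frac1{Q(u_i)\prod_{j\notin S}(u_i-u_j)} .$$
Multiply by $\prod_iQ(u_i)$ and sum over the complement of $S$ instead. By the Cauchy–Binet formula, the result is, up to sign, the Hankel determinant of order $n-k$ of the moments
$$\sum_iu_i^j\,Q(u_i)/P'(u_i)=c_{j+1}.$$
Reversing its rows gives $\pm\Delta_{n-k}$.

## 4 The general linear groups

### 4.1 Calculation of the invariant measure and of the exponents

We finish the proof of Theorem 1. Now $\pi$ is the identity and $\mathbf D$ commutes with $*$. So $\mathbf D(A\eta)=\eta B$ and $\mathbf D(\eta A)=B\eta$ for Hermitian $\eta$. Let $\xi$ be as before, and put $\xi'=X(X^*A^{-1}X)^{-1}X^*$. Taking $\eta=A^{-1}$, $\xi$ and $A^{-1}\xi'A^{-1}$, we obtain
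$$\mathbf D(I)=A^{-1}B,\qquad\mathbf D(A\xi)=\xi B,\qquad\mathbf D(A^{-1}\xi')X=A^{-1}BX.\tag{4.1}$$

Put $s=\mu+\beta(N-k)/2$ and $s'=\beta k/2-\mu$, so that $s+s'=\kappa_k$, and take
$$\mathrm d\nu\propto\det(X^*AX)^{-s}\det(X^*A^{-1}X)^{-s'}\,\mathrm dm .$$
By (2.3), $\operatorname{div}_\nu\mathscr D_Y=\langle\beta kI-2sA\xi-2s'A^{-1}\xi',Y\rangle$. As before, we may ignore the part of the drift in $\mathfrak z$. By (4.1), the current at $X$ is
$$(\mu-\beta k/2+s')A^{-1}BX+s\,\xi BX=s\,\xi BX,$$
which is vertical. Hence
$$\gamma_1+\dots+\gamma_k=s\!\int\!\theta\,\mathrm d\nu=-\frac{\mathrm d}{\mathrm d\epsilon}\Big|_0\ln\!\int\!\det(X^*(A+\epsilon B)X)^{-s}\det(X^*A^{-1}X)^{-s'}\mathrm dm .$$
Apply (2.4) with $g=A^{1/2}$. Up to a factor independent of $\epsilon$, the last integral becomes
$$\int\det(X^*(A^2+\epsilon AB)X)^{-s}\,\mathrm dm=Z_k(A+\epsilon B/2)+O(\epsilon^2).$$
This proves (1.4). ∎

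### 4.2 The signs of the exponents

We prove Theorem 2. Let $g_t=\Pi_tg_0$, where $g_0$ is an independent Haar unitary. Define $\ell_k(t)$ by requiring that $\ell_1+\dots+\ell_k$ be $\varphi_A$ of the first $k$ columns of $g_t$. For $q\in\mathbb R^N$ put $z_k=q_k+\mu+\rho_k$, and set
$$\Phi(z)=\limsup_{t\to\infty}\frac1t\ln\mathbb E\exp\sum_kq_k\ell_k(t).$$

*The function $\Phi$ is symmetric.* Replacing $A$ by $I$ changes the $\ell_k$ by bounded amounts. After this change, the average over $g_0$ is the spherical function of $\Pi_t$ with parameter $q+\rho$. By Harish-Chandra's theorem, it is invariant under permutations of that parameter [16, Ch. IV].

*Dependence on $z_1$.* Take $k=1$ in Sec. 4.1. The field $X\mapsto\xi BX$ is vertical, so the divergence term in (2.1) vanishes and $\mathscr G\varphi_A=(\mu+\rho_1)\theta$ pointwise. Also $\sum_r(\mathscr D_r\varphi_A)^2=\theta\in[c_-,c_+]$. Thus
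$$\ell_1(t)=\ell_1(0)+M_t+(\mu+\rho_1)\tau_t,$$
where $M$ is a martingale with bracket $\tau_t\in[c_-t,c_+t]$.

Tilt the law by $\exp(q_1M_t-q_1^2\tau_t/2)$. By Girsanov's theorem and (4.1), this adds the drift $q_1\xi B$ to (1.1), with $\xi$ built from the first column. This drift adds to each column a multiple of the first. It therefore moves neither the flag of $g_t$ nor $\ell_2,\dots,\ell_N$. These variables form an autonomous diffusion, whose law is thus unchanged, and $\tau_t$ is a functional of it. Consequently
$$\mathbb E\,e^{\sum q_k\ell_k}=\mathbb E\exp\Big(q_1\ell_1(0)+\tfrac12\big[z_1^2-(\mu+\rho_1)^2\big]\tau_t+\sum_{k\ge2}q_k\ell_k\Big).$$
Since $\ell_1(0)$ is bounded, changing $z_1$ into $z_1'$ increases $\Phi$ by at most $\max_\pm\frac12c_\pm(z_1'^2-z_1^2)$. By symmetry, the same is true of every coordinate.

*Conclusion.* The function $\Phi$ vanishes at $q=0$. At $q=\epsilon e_k$, Jensen's inequality and the Lemma give
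$$\epsilon\gamma_k\le\Phi\le\max_\pm c_\pm\big[\epsilon(\mu+\rho_k)+\epsilon^2/2\big].$$
Divide by $\epsilon$ and let $\epsilon\to0$ from both sides. ∎

### 4.3 Relationship to the work of Grabsch and Texier

At zero energy, the Dirac equation of [10] reduces to (1.1) with Hermitian noise. The noise has weight $\exp(-\frac12\int\operatorname{tr}MAM)$ and the drift is $\mu A^{-1}$, where $A^{-1}=\operatorname{diag}(g_i)$. This is (1.3) with $B=I$.

Theorem 1 thus gives the spectrum for all $N$ and $\beta$. Theorem 2 shows that $\gamma_k$ has the sign of $\mu+\rho_k$, whatever the $g_i>0$. So the exponents vanish exactly at the transition points of the isotropic model. For $N>2$, this was observed numerically in [10].

For $\beta=2$, distinct $a_i$ and $\mu\notin\mathbb Z$, the Gelfand–Naimark formula for spherical functions [16, Ch. IV] gives
$$Z_k\propto\frac{\det\big[1,a_i^2,\dots,a_i^{2(N-k-1)},\,a_i^{-2\mu},a_i^{2-2\mu},\dots,a_i^{2(k-1)-2\mu}\big]_{i=1}^N}{\prod_{i<j}(a_i^2-a_j^2)} .$$
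For $N=2$ this yields
$$\gamma_1=\frac{g_1g_2}{g_1+g_2}+\mu\,\frac{g_1^{2\mu+1}-g_2^{2\mu+1}}{g_1^{2\mu}-g_2^{2\mu}} .$$
As a check, this expression and the Appell-function formula (16) of [10] both equal $3$ at $\mu=1$, $(g_1,g_2)=(2,1)$.

## 5 The case of a non-vanishing current

We prove Theorem 3. The stationary measure now carries a current in general. We replace it by a complex weight without current, which has the same holomorphic moments.

### 5.1 Preliminaries

We work with complex Lagrangian frames and the complex trace. Put $\mathbf CY=\sum_r\operatorname{tr}(Y_rY)Y_r=\mathbf D(Y^T)$, extended to $\mathfrak g_{\mathbb C}$.

For $\sigma=\pm1$, let $J_\sigma=e^{\sigma H}J$. The elements of $\mathfrak g_{\mathbb C}$ that anticommute with $J_\sigma$ are the matrices $e^{\sigma H/2}Se^{-\sigma H/2}$ with $S\in\mathfrak g_{\mathbb C}$ symmetric. Entry by entry, (1.5) gives the counterpart of (1.2):
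$$\mathbf CY=cY-\sigma[B,Y]\qquad\text{if }\ YJ_\sigma=-J_\sigma Y.\tag{5.1}$$

The four zeros of [2] become the four frames
$$L_1=e^{H/2}L_-,\quad L_2=e^{-H/2}L_-,\quad L_3=\bar L_2,\quad L_4=\bar L_1,$$
with signs $\sigma_1=\sigma_4=1$ and $\sigma_2=\sigma_3=-1$. Put $\psi_i(X)=\ln\det(L_i^TJX)$. Let $P_i$ be the projection onto the plane of $X$ along that of $L_i$. Then $Q_i=P_i-\frac12I$ lies in $\mathfrak g_{\mathbb C}$, and $\mathscr D_Y\psi_i=\operatorname{tr}Q_iY$.

At $X=\bar L_i$, the matrix $Q_i$ takes the value $Q_i^0=\pm\frac{\mathrm i}2J_{\sigma_i}$, with the plus sign for $i=1,2$. The difference $Q_i-Q_i^0$ kills the plane of $L_i$ and has its range in that plane. It therefore anticommutes with $Q_i^0$, and (5.1) applies to it. Since $Q_iX=X/2$ and $[B,Q_i]X=BX-P_iBX$, we get
$$\sum_r(\mathscr D_r\psi_i)\,Y_rX=(\mathbf CQ_i)X=U_iX+\Big(\frac c2X+\sigma_iP_iBX\Big).\tag{5.2}$$
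Here $U_i=\mathbf CQ_i^0-cQ_i^0+\sigma_i[B,Q_i^0]-\sigma_iB$ does not depend on $X$. From (1.5),
$$U_1=\bar U_4=-B+\mathrm i(B_2-B_3),\qquad U_2=\bar U_3=B-\mathrm i(B_2+B_3).$$
The bracket in (5.2) is vertical, and sends each $\psi_j$ to $cn/2+\sigma_i\mathscr D_B\psi_i$.

The drift can be written
$$Y_0=-\tfrac12\sum_is_iU_i,\qquad\sum_is_i=n+1,\tag{5.3}$$
where $s_1=\bar s_4=\frac12(d+\mu_1+\mathrm i\mu_2-\mathrm i\mu_3)$ and $s_2=\bar s_3=\frac12(d-\mu_1-\mathrm i\mu_2-\mathrm i\mu_3)$.

We use the coordinate $X_w=L_3-L_2w$, with $w$ complex symmetric. The group preserves the disc $\|w\|<1$, and its Shilov boundary consists of the real Lagrangian planes. We have $L_1=L_2\cosh\alpha-L_3\sinh\alpha$ and $L_3^TJL_2=2\mathrm iI$. So, up to constants, the functions $e^{\psi_1},\dots,e^{\psi_4}$ at $X_w$ are
$$\det(\cosh\alpha-\sinh\alpha\,w),\qquad1,\qquad\det w,\qquad\det(\sinh\alpha-\cosh\alpha\,w).\tag{5.4}$$
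Let $\partial_b=\sum_jb_j\,\partial/\partial\alpha_j$ act on these expressions at fixed $w$. Since $L_1=e^HL_2$ and $L_4=e^HL_3$, we have $\mathscr D_B\psi_i=-\partial_b\psi_i$ for $i=1,4$.

### 5.2 Calculation of the characteristic exponent

*A weight without current.* For the moment, let the $s_i$ be any complex numbers with sum $n+1$, and define a complex drift by (5.3). The operator $\mathscr G$ still acts on holomorphic functions. Let $\varrho=\exp(-\sum s_i\psi_i)$, computed from (5.4). The divergence of $\mathscr D_Y$ for $\mathrm dw$ is $-(n+1)\mathscr D_Y\psi_2$, by the usual Jacobian of a symplectic Möbius map. Its divergence for $\varrho\,\mathrm dw$ is therefore $-\sum_is_i\mathscr D_Y\psi_i$. By (5.2) and (5.3), the current in (2.1) is vertical, and
$$\mathscr J\psi_2=\frac{cn(n+1)}4+\frac12\sum_i\sigma_is_i\mathscr D_B\psi_i=\frac{cn(n+1)}4+\partial_b\ln\varrho+\tfrac12\operatorname{div}_{\varrho\,\mathrm dw}\mathscr D_B .$$

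Put $T=\tanh\alpha$, $p=d-s_3$ and $q=d-s_4$. For $f$ holomorphic in the disc, define
$$\mathscr L(f)=\frac1{\mathrm B_n(p,q)}\int_{0<w<T}f\varrho\,\mathrm dw .$$
The integral is over real symmetric matrices, and $\mathrm B_n$ is the matrix beta function. When $\operatorname{Re}p$ and $\operatorname{Re}q$ are large, $\varrho$ vanishes to high order on the boundary, so divergences integrate to zero. Then (2.1) gives
$$\mathscr L(\mathscr Gf)=0,\qquad\mathscr L(\mathscr G\psi_2)=\Big(\frac{cn(n+1)}4+\partial_b\Big)\mathscr L(1).\tag{5.5}$$

*Analytic continuation.* We use two classical facts ([17, Ch. XI] and [12, Thm. 7.2.10]). First, the polynomials in a symmetric matrix $u$ split into inequivalent irreducible $\mathrm U(n)$-modules $\mathcal P_\lambda$, indexed by partitions with at most $n$ parts. Second, for $F\in\mathcal P_\lambda$ and $\operatorname{Re}p,\operatorname{Re}q>d-1$,
$$\frac1{\mathrm B_n(p,q)}\int_{0<u<I}F(u)(\det u)^{p-d}\det(I-u)^{q-d}\,\mathrm du=\frac{(p)_\lambda}{(p+q)_\lambda}F(I),$$
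where $(p)_\lambda=\prod_j(p-\frac{j-1}2)_{\lambda_j}$.

Substitute $w=T^{1/2}uT^{1/2}$, and let $F_\lambda$ be the components of $F(u)=\det(I-xu)^{-s_1}f(w)$. We obtain
$$\mathscr L(f)=(\det x)^{(d-s_3-s_4)/2}\det(I-x)^{(s_1+s_4)/2}\sum_\lambda\frac{(d-s_3)_\lambda}{(s_1+s_2)_\lambda}F_\lambda(I).\tag{5.6}$$
Fix $R$ with $1<R<1/\|T\|$. Projection by characters gives
$$|F_\lambda(I)|\le(\dim\mathcal P_\lambda)^2R^{-|\lambda|}\sup_{\|u\|\le R}|F|.$$
The dimensions and the Pochhammer quotients grow at most polynomially in $|\lambda|$, locally uniformly in the half-space $\operatorname{Re}(s_1+s_2)>d-1$. So (5.6) continues $\mathscr L$ analytically to that half-space, and (5.5) remains true there. Moreover, $|\mathscr L(f)|$ is bounded by a constant times the supremum of $|f|$ on a compact subset of the disc.

The half-space contains the values of the $s_i$ that correspond to our real drift. For those values, (5.6) with $f=1$ is the zonal series of $\mathcal Z$. Thus $\mathscr L(1)=\mathcal Z$.

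*Return to the diffusion.* Let $f$ be holomorphic near the closed disc, and put $f_t(w)=\mathbb Ef(\Pi_t\cdot w)$. This function is holomorphic in the disc, is continuous on its closure, and solves $\partial_tf_t=\mathscr Gf_t$. By (5.5), $\mathscr L(f_t)=\mathscr L(f)$.

Since $\mathbf D>0$, the diffusion on the connected compact manifold of real Lagrangian planes is elliptic. So $f_t$ converges there uniformly to its stationary mean $\nu(f)$. By the maximum principle, it does so in the whole disc. Hence $\mathscr L(f)=\nu(f)\mathcal Z$. For $f=\det(I-Tw)^{s_1}$ we have $F=1$ and $\mathscr L(f)\neq0$. Therefore $\mathcal Z\ne0$.

Finally, take $f=\mathscr G\psi_2$, which is a polynomial in $w$, and put
$$u_t(w)=\mathbb E\big[\psi_2(\Pi_tX_w)-\psi_2(X_w)\big]=\int_0^tf_{t'}(w)\,\mathrm dt'.$$
Then $\mathscr L(u_t)=t\,\mathscr L(\mathscr G\psi_2)$. For every $g\in G$,
$$\det L_+^*g(L_+-L_-w)=\det(L_+^*gL_+)\det(I-C_gw),\qquad\|C_g\|<1,$$
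as one sees from the Cartan decomposition. Multiplying $g$ on the right by an element of a fixed compact set thus changes $\ln\det L_+^*gL_+$ by a bounded amount. By transposition, the same holds on the left. It follows that
$$u_t(w)=\mathbb E\ln\det(L_+^*\Pi_tL_+)+O(1),$$
locally uniformly in $w$. Applying $\mathscr L$ gives $\Omega\,\mathcal Z=\mathscr L(\mathscr G\psi_2)$, and (5.5) turns this into (1.6). ∎

### 5.3 Relationship to the work of Comtet, Luck, Texier and Tourigny

Let $n=1$, and take any positive definite covariance. By conjugation, we can diagonalise it together with the trace form. This leaves variances $c\ge c'$ on the diagonal and off-diagonal symmetric generators, and $c''$ on the rotation.

If $c=c'$, the diffusion coefficient has double zeros. Otherwise (1.5) holds with
$$\tanh^2\alpha=\frac{c-c'}{c+c''},\qquad2b=(c+c'')\tanh\alpha .$$
The four zeros are $\pm\mathrm ie^{\pm\alpha}$, and $B,B_2,B_3$ span $\mathfrak{sl}(2,\mathbb R)$, so every drift is allowed. Theorem 3 therefore covers the generic nine-parameter model. Its hypergeometric factor ${}_2F_1(s_1,1-s_3;s_1+s_2;x)$ is the one in [2, Sec. 7]. The derivative is taken by moving apart the two zeros of each half-plane along the hyperbolic geodesic that joins them.

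## 6 Disordered quantum-mechanical interpretation

The choice $B\propto A^{-1}$ makes both multipliers (1.3) proportional to $1/a_ia_j$. This is the golden-rule scattering rate between modes with velocities $a_i$ and $a_j$. We show that a microscopic model realises it.

### 6.1 The Anderson model on a tube

Consider
$$\Psi_{t+1}+\Psi_{t-1}+(e^{\mathrm i\eta}S+e^{-\mathrm i\eta}S^{-1})\Psi_t+\epsilon V_t\Psi_t=E\Psi_t,\qquad\Psi_t\in\mathbb C^W.$$
Here $S$ is the cyclic shift. The $V_t$ are real diagonal matrices whose entries are i.i.d., bounded and centred, with variance one.

The transverse energies are $e_p=2\cos(\eta+2\pi p/W)$. The channel $p$ is *open* if $E-e_p=2\cos k_p$ with $0<k_p<\pi$, and its velocity is then $v_p=2\sin k_p$. Let $\gamma_1\ge\dots\ge\gamma_W$ be the non-negative exponents of the transfer matrices.

**Theorem 4.** *Let $W$ be odd and $W\eta\notin\pi\mathbb Z$. Let $E$ lie outside a finite set that depends only on $W$ and $\eta$, and suppose that $n\ge1$ channels are open. Let $\Delta_l(v)$ be the determinant of Sec. 3.3 with $u=v$. Then, for $1\le l\le n$ and as $\epsilon\to0$,*
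$$\boxed{\ \gamma_{W-l+1}+\dots+\gamma_W=\frac{\epsilon^2}{2W}\sum_{p\ \mathrm{open}}\frac1{v_p}\frac{\partial\ln\Delta_l}{\partial v_p}+O(\epsilon^3).\ }\tag{6.1}$$

The error term is not claimed to be uniform in $W$ or $E$. For $l=1$ we get
$$\gamma_W=\frac{\epsilon^2}{2W}\,\frac{\sum_p1/v_p}{\sum_pv_p}+O(\epsilon^3).$$
The random phase hypothesis of [18] gives $(n^{-1}\sum1/v_p)^2$ in place of the last quotient. That value is larger unless all the velocities agree.

The reduction to a diffusion uses known ideas: the removal of closed channels [19], averaging over the free phases [20], and correctors [21]. The new point is that the limiting diffusion satisfies (1.2).

### 6.2 Removing the closed channels

Exclude the thresholds $E=e_p\pm2$. In an open channel, use the modes
$$(\Psi_t,\Psi_{t-1})=v_p^{-1/2}(1,e^{-\mathrm i\omega_i}),\qquad i=(p,\pm),\quad\omega_i=\pm k_p.$$
The conserved form $2\operatorname{Im}\Psi_{t-1}^*\Psi_t$ equals $J=\operatorname{diag}(I,-I)$ on these modes.

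The transfer matrix is $M=R(I+\epsilon Y)$. The matrix $R$ is diagonal, with expanding, unitary and contracting blocks labelled $u,c,s$. The matrix $Y$ is linear in $V$. With $a_i=v_{p_i}$, its central block is
$$(Y_{cc})_{ij}=\mathrm iJ_{ii}\frac{\hat V(p_i-p_j)}{\sqrt{a_ia_j}},\qquad\mathbb E\,\hat V(p)\overline{\hat V(p')}=\frac{\delta_{pp'}}W,\tag{6.2}$$
where $\hat V$ is the discrete Fourier transform of the potential, indexed modulo $W$.

For $U$ block lower unitriangular, write $MU=U'K$, with $U'$ of the same kind and $K$ block upper triangular. At $\epsilon=0$, the map $U\mapsto U'=RUR^{-1}$ is a strict contraction. For small $\epsilon$ it is therefore a uniform contraction of a ball around $I$. Iterating from $I$ in the remote past gives a stationary solution $U_t=I+O(\epsilon)$ that depends only on the past.

The spectrum is thus the union of the spectra of the three diagonal blocks of $K$. The exponents of the outer blocks stay away from zero. Block elimination gives
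$$K_{cc}=R_c\big[I+\epsilon Y_{cc}+\epsilon Y_{cs}U_{sc}-\epsilon(U_{cu}+\epsilon Y_{cu})Y_{uc}\big]+O(\epsilon^3).$$

The first block column of $U$ is isotropic, and the first two block columns span its orthogonal complement for the conserved form. Indeed, this holds for $U=I$ and is preserved by the iteration. The form induced on the quotient is $J$, so $K_{cc}\in\mathrm U(n,n)$.

Since $Y$ is centred and independent of $U$, we conclude that
$$K_{cc}=R_c\exp(\epsilon Y_{cc}+\epsilon^2Y'),$$
where $Y'\in\mathfrak u(n,n)$ is bounded and $\mathbb E[Y'\mid\text{past}]=\bar Y+O(\epsilon)$ for a constant $\bar Y\in\mathfrak u(n,n)$.

### 6.3 The averaged generator

Put $\mathscr G_0=\frac12\mathbb E\mathscr D_{Y_{cc}}^2+\mathscr D_{\bar Y}$, and let $\mathscr G$ be its average under conjugation by the powers of $R_c$. The flux condition makes the $e_p$ distinct, so $R_c$ has simple eigenvalues. The averaged drift is therefore diagonal, and it lies in $\mathfrak z$.

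By (6.2), the correlation between the entries $(i,j)$ and $(i',j')$ survives the average only if
$$\omega_i-\omega_j\equiv\omega_{i'}-\omega_{j'}\pmod{2\pi},\qquad p_i-p_j\equiv p_{i'}-p_{j'}\pmod W .$$
The $e^{\mathrm i\omega_i}$ are algebraic in $E$. Between two thresholds, the first relation thus holds either identically or at finitely many energies, which we exclude.

The functions $k_p'(E)$ are linearly independent, since they blow up at the distinct points $e_p+2$. So an identical relation requires either $\{i,j'\}=\{j,i'\}$, or that each of these pairs consist of two opposite modes. In the latter case, the second relation reads $2p_i\equiv2p_j$. As $W$ is odd, $p_i=p_j$, and again $\{i,j'\}=\{j,i'\}$.

Only the cases $(i,j)=(i',j')$ and $i=j$, $i'=j'$ remain. The averaged covariance therefore multiplies the off-diagonal entries by $1/(Wa_ia_j)$, and has an independent diagonal part in $\mathfrak z$. This is (1.3) with $A=\operatorname{diag}(v,v)$ and $B=A^{-1}/W$.

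### 6.4 The corrector

The fields of the Hermitian elements of $\mathfrak g$ span every tangent space of $\mathcal X_k$. So $\mathscr G$ is elliptic on this connected manifold. By Sec. 3.1, the stationary mean of $\mathscr G\varphi_A$ is $\Lambda_k=-\frac12\partial_B\ln Z_k$. The Fredholm alternative gives a smooth $f$ such that $\tilde\varphi=\varphi_A+f$ satisfies $\mathscr G\tilde\varphi=\Lambda_k$. By averaging, we may take $\tilde\varphi$ invariant under $R_c$.

Along the chain $X_{t+1}=K_{cc}X_t$, Taylor's formula gives
$$\mathbb E[\tilde\varphi(X_{t+1})-\tilde\varphi(X_t)\mid\text{past}]=\epsilon^2\Lambda_k+\epsilon^2(\mathscr G_0-\mathscr G)\tilde\varphi(X_t)+O(\epsilon^3).$$
The function $(\mathscr G_0-\mathscr G)\tilde\varphi$ is a finite sum of smooth eigenfunctions of $R_c$ with eigenvalues different from one. It can therefore be written $\chi\circ R_c-\chi$ with $\chi$ smooth. Since $X_{t+1}=R_cX_t+O(\epsilon)$ in $\mathcal X_k$, its time average is $O(\epsilon)$.

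By the Lemma, the $k$ leading exponents of the central block add up to $\epsilon^2\Lambda_k+O(\epsilon^3)$. Together with (3.3), this proves (6.1). ∎

## 7 Summary

The logarithmic derivative of [2] comes from a linear identity for the covariance, (1.2) or (5.1). This identity makes the current of an explicit weight vertical, and turns the growth rate into the response of a normalisation integral to a deformation along $B$. The generic covariance on $\mathrm{SL}(2,\mathbb R)$ satisfies such an identity.

In higher dimension, the identities select families with $O(N)$ essential parameters. We do not claim that these are the only solvable ones. For the first family we obtained every exponent, in all ten classes of groups. For the second we obtained the sum of the non-negative exponents and the rotation number; its individual exponents remain unknown. The Anderson tube without flux has additional resonances and is not covered by Theorem 4.
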